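\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\def\cX{{\mathcal X}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\sA{\mathscr{A}}
\def\sC{\mathscr{C}}
\def\sL{\mathscr{L}}
\def\sX{\mathscr{X}}
\newcommand{\dd}{\mathrm{d}}

\newtheorem{Def}{Definition}[section]
\newtheorem{Thm}[Def]{Theorem}
\newtheorem{Rmk}[Def]{Remark}
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Prop}[Def]{Proposition}
\newtheorem{Asm}[Def]{Assumption}

\title{A Short Convergence Proof for Picard Iterations\\ in Continuous-Time Finite-State Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider symmetric finite-player games in continuous time, with a finite horizon, finitely many states, and a running cost that is strongly convex in the control. H\"ofer, Lauri\`ere, Soner and Yan showed that Picard and weighted Picard iterations converge to the unique symmetric Markov perfect equilibrium of such a game. We give a short, self-contained proof. The classical verification identity, applied with two different controls of the opponents, shows that the best response map is a contraction in an exponentially weighted norm. Existence, uniqueness and convergence then follow together, for every weight $\rho\in[0,1)$ and every admissible initial control. The error after $n$ steps is $O(r^n)$ for every $r>\rho$.
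\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider a game in which $N+1$ identical players control their jump rates on a finite set during a time interval $[0,T]$. By symmetry, it is described by one \emph{tagged} player and the empirical distribution of the others. When the others use a feedback control $\beta$, the tagged player has a value function $v^\beta$ and, if the running cost is strongly convex, a best response $\alpha^*(\beta)$. The fixed points of $\alpha^*$ are the symmetric \emph{Markov perfect equilibria} (MPE). They are characterized by a system of ordinary differential equations, called the \emph{Nash-Lasry-Lions (NLL) equation} in~\cite{HLSY,HSY}, whose well-posedness is due to Gomes, Mohr and Souza~\cite{GMS}.

The idea of reaching an equilibrium through repeated best responses underlies Brown's fictitious play~\cite{brown}. For the games above, H\"ofer, Lauri\`ere, Soner and Yan~\cite[Theorem~3.2]{HLSY} proved that iterating
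$$
\beta\ \mapsto\ \rho\beta+(1-\rho)\alpha^*(\beta),\qquad \rho\in[0,1),
$$
leads to the equilibrium, with no monotonicity condition and no restriction on $T$. Theirs is the only proof of this theorem known to us, and it has two parts. The first bounds $v^{\tilde\beta}-v^\beta$ by a time integral of $\tilde\beta-\beta$. It confines the controls to a bounded set, truncates the Hamiltonian, and combines an energy estimate with Gr\"onwall's inequality. The second sums the differences of consecutive iterates. For $\rho>0$ this involves two coupled recursions, binomial sums and the generating function of the Laguerre polynomials. The limit is then identified through the uniqueness theorem of~\cite{GMS}.

We keep from~\cite{HLSY} the observation that a time integral controls the difference of two value functions, and we replace both parts of the argument. The first part turns out to be contained in the verification argument, which is needed anyway to know that $\alpha^*(\beta)$ is a best response. That argument evaluates $v^\beta$ along the state process. If the opponents use $\tilde\beta$ instead of $\beta$, exactly one additional term appears, and bounding it gives the required integral. No bound on the controls and no Gr\"onwall argument are involved. For the second part, an exponential weight in time turns the integral bound into a contraction estimate for $\alpha^*$. Averaging a contraction with the identity gives a contraction, so all weights $\rho$ are handled at once.

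Both devices are classical. For the verification argument see Fleming and Soner~\cite{FS}. Its use to compare two models or two policies is familiar in discrete time from the simulation lemma of Kearns and Singh~\cite{KS} and the performance difference lemma of Kakade and Langford~\cite{KL}. The weighted norm is due to Bielecki~\cite{Bi}, and it is a standard tool for waveform relaxation~\cite{LRS}, which the Picard scheme resembles. For games driven by diffusions, geometric convergence of best responses was proved, under different hypotheses, by Han, Hu and Long~\cite{HHL} and by Andersson, Andersson and Ljung~\cite{AAL}. The latter also work with exponentially weighted norms.

In the setting of~\cite{HLSY}, we obtain the following.
\begin{itemize}
\item Theorem~\ref{thm:convergence} is \cite[Theorem~3.2]{HLSY}, with the bound on the initial control removed. Existence and uniqueness for the NLL equation are part of the conclusion.
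\item Proposition~\ref{prop:rate} gives every geometric rate $r>\rho$, with explicit constants. It contains \cite[Proposition~3.3]{HLSY}.
\item Proposition~\ref{prop:error} recovers, for continuous errors in the best responses, the uniform error bound of \cite[Theorem~5.1]{HLSY}.
\end{itemize}
The proofs use no result of~\cite{HLSY} or~\cite{GMS}. Besides elementary convexity, they rely only on Dynkin's formula, the Picard-Lindel\"of theorem and Banach's fixed point theorem.

Section~\ref{sec:game} describes the game and Section~\ref{sec:iterations} states the convergence results. These are proved in Section~\ref{sec:proofs}, and Section~\ref{sec:errors} treats inexact best responses.
\vspace{5pt}

\textbf{Notation. } We mostly follow~\cite{HLSY}. Fix $T>0$ and integers $N\ge1$, $d\ge2$. Let $\R_+:=[0,\infty)$ and $\cX:=\{1,\ldots,d\}$, and let $\Sigma^{d-1}_N$ be the set of probability vectors $\mu$ on $\cX$ such that every $n^\mu_z:=N\mu_z$ is an integer. Points of the finite set $\sX:=\cX\times\Sigma_N^{d-1}$ are written $\xi=(x,\mu)$. With $e_1,\ldots,e_d$ the standard basis of $\R^d$, put $e_{y,z}:=(e_y-e_z)/N$. A vector in $\R^{d-1}$ attached to a state $x$ is indexed by $y\in\cX\setminus\{x\}$.

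The Euclidean norm is $|\cdot|$, and $|\varphi|_\infty:=\max_{\xi\in\sX}|\varphi(\xi)|$. For a continuous function $\psi:[0,T]\times\sX\to\R^k$ and $\theta\ge0$, we write $\psi(t):=\psi(t,\cdot)$ and
$$
\|\psi\|_\theta:=\max_{t\in[0,T]}\ e^{-\theta(T-t)}\,|\psi(t)|_\infty .
$$
Each of these norms is equivalent to the uniform norm $\|\psi\|:=\|\psi\|_0$, because
\begin{equation}\label{eq:equiv}
\|\psi\|_\theta\le\|\psi\|\le e^{\theta T}\|\psi\|_\theta .
\end{equation}

\section{Finite-player game}
\label{sec:game}

This section recalls the model of \cite[Section~2]{HLSY}.

\subsection{Dynamics}

Let $\sC$ be the set of continuous functions $[0,T]\times\sX\to\R_+^{d-1}$. The \emph{admissible controls} are the elements of $\sC$ that are Lipschitz in time, and they form the set $\sA$. Both sets are convex. We introduce $\sC$ because it is complete for the norms $\|\cdot\|_\theta$.

Two functions $\lambda^0,\lambda^1:\sX\to\R_+^{d-1}$ are given, and $\Lambda>0$ denotes an upper bound for the components of $\lambda^1$. A player at $x$ who sees the distribution $\mu$ and uses $\alpha\in\sC$ jumps to $y\ne x$ at the rate
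$$
\lambda^\alpha_y(t,x,\mu):=\lambda^0_y(x,\mu)+\lambda^1_y(x,\mu)\,\alpha_y(t,x,\mu).
$$
Suppose that the tagged player uses $\alpha\in\sC$ and the $N$ others use $\beta\in\sC$. The position of the former and the empirical distribution of the latter form a Markov chain $\Xi$ on $\sX$ with generator $\sL^\alpha_x+\sL^\beta_\mu$, where
\begin{align*}
\sL^\alpha_xu(t,x,\mu)&:=\sum_{y\ne x}\lambda^\alpha_y(t,x,\mu)\,[u(t,y,\mu)-u(t,x,\mu)],\\
\sL^\beta_\mu u(t,x,\mu)&:=\sum_{z:\,n^\mu_z>0}n^\mu_z\sum_{y\ne z}\lambda^\beta_y(t,z,\mu+e_{x,z})\,[u(t,x,\mu+e_{y,z})-u(t,x,\mu)].
\end{align*}
Let $\E^{\alpha\otimes\beta}_{t,\xi}$ denote the expectation for this chain started from $\Xi_t=\xi$. If $u$ is continuously differentiable on $[t,T]$, Dynkin's formula states that
\begin{equation}\label{eq:dynkin}
\E^{\alpha\otimes\beta}_{t,\xi}\,u(T,\Xi_T)=u(t,\xi)+\E^{\alpha\otimes\beta}_{t,\xi}\int_t^T\big(\partial_su+\sL^\alpha_xu+\sL^\beta_\mu u\big)(s,\Xi_s)\,\dd s .
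\end{equation}
It is obtained by differentiating the finite sum $\sum_{\eta\in\sX}\P(\Xi_s=\eta)\,u(s,\eta)$ and using Kolmogorov's forward equation.

\subsection{Control problem of the tagged player}

The running cost is $\ell:\sX\times\R_+^{d-1}\to\R_+$ and the terminal cost is $g:\sX\to\R_+$. The following hypothesis, which is \cite[Assumption~2.1]{HLSY}, is always in force.

\begin{Asm}\label{asm:cost}
For some $\gamma>0$ and every $\xi\in\sX$, the function $\ell(\xi,\cdot)$ is continuous and satisfies
$$
\ell(\xi,\tau a'+(1-\tau)a)\le\tau\ell(\xi,a')+(1-\tau)\ell(\xi,a)-\gamma\tau(1-\tau)|a'-a|^2,\qquad a,a'\in\R_+^{d-1},\ \tau\in[0,1].
$$
\end{Asm}

Against $\beta\in\sC$, the cost and the value function of the tagged player are
$$
J(t,\xi,\alpha;\beta):=\E^{\alpha\otimes\beta}_{t,\xi}\Big[\int_t^T\ell(\Xi_s,\alpha(s,\Xi_s))\,\dd s+g(\Xi_T)\Big],\qquad v^\beta(t,\xi):=\inf_{\alpha\in\sA}J(t,\xi,\alpha;\beta).
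$$
Fix a positive constant $c_v\ge T|\ell(\cdot,0)|_\infty+|g|_\infty$. The costs are non-negative and $\alpha\equiv0$ is admissible, so
\begin{equation}\label{eq:bound}
0\le v^\beta\le c_v,\qquad\beta\in\sC .
\end{equation}

For $\xi=(x,\mu)$ and $p\in\R^{d-1}$, the function
$$
F_{\xi,p}(a):=\ell(\xi,a)+\sum_{y\ne x}\big(\lambda^0_y(\xi)+\lambda^1_y(\xi)a_y\big)\,p_y,\qquad a\in\R_+^{d-1},
$$
is continuous and strongly convex. It therefore has a unique minimizer $\hat\alpha(\xi,p)$, and its minimum is the \emph{Hamiltonian} $H(\xi,p)$. For $\varphi:\sX\to\R$, set
$$
\Delta\varphi(x,\mu):=\big(\varphi(y,\mu)-\varphi(x,\mu)\big)_{y\ne x},\qquad\hat\alpha[\varphi](\xi):=\hat\alpha(\xi,\Delta\varphi(\xi)).
$$
For a function of $(t,\xi)$, these operations are applied at each time. The dynamic programming equation reads
\begin{equation}\label{eq:HJB}\tag{HJB$(\beta)$}
-\partial_tu(t,\xi)=H(\xi,\Delta u(t,\xi))+\sL^\beta_\mu u(t,\xi),\qquad u(T)=g .
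\end{equation}
Solutions are always understood in the classical sense, that is, continuously differentiable in time. The next fact is standard (compare \cite[Lemmas~2.3 and~4.3]{HLSY}), and we include its proof.

\begin{Lem}\label{lem:lip}
Let $c_0:=2\sqrt d\,\Lambda/\gamma$. Then $|\hat\alpha[\varphi]-\hat\alpha[\varphi']|_\infty\le c_0\,|\varphi-\varphi'|_\infty$ for all $\varphi,\varphi':\sX\to\R$.
\end{Lem}

\begin{proof}
Fix $\xi$, and let $a,a'$ be the minimizers for $p=\Delta\varphi(\xi)$ and $p'=\Delta\varphi'(\xi)$. Since $F_{\xi,p}(a)\le F_{\xi,p}(\frac{a+a'}2)$, Assumption~\ref{asm:cost} with $\tau=\frac12$ gives $\frac\gamma2|a'-a|^2\le F_{\xi,p}(a')-F_{\xi,p}(a)$. Adding the same inequality with $(a,p)$ and $(a',p')$ exchanged, we get
$$
\gamma|a'-a|^2\le\sum_{y\ne x}\lambda^1_y(\xi)(a'_y-a_y)(p_y-p'_y)\le\Lambda\,|a'-a|\,|p-p'| .
$$
Finally, $|p-p'|\le2\sqrt d\,|\varphi-\varphi'|_\infty$.
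\end{proof}

\subsection{Markov perfect equilibria and the NLL equation}

The \emph{best response} to $\beta\in\sC$ is
$$
\alpha^*(\beta):=\hat\alpha[v^\beta].
$$
The classical fact that this control is admissible and optimal is part of Lemma~\ref{lem:key} below.

\begin{Def}
{\rm A} symmetric Markov perfect equilibrium {\rm (MPE) is a control $\alpha\in\sA$ with $\alpha^*(\alpha)=\alpha$.}
\end{Def}

The NLL equation is \eqref{eq:HJB} with $\beta$ determined by the unknown itself:
\begin{equation}\label{eq:NLL}\tag{$N$-NLL}
-\partial_tv(t,\xi)=H(\xi,\Delta v(t,\xi))+\sL^{\hat\alpha[v]}_\mu v(t,\xi),\qquad v(T)=g .
\end{equation}

\section{Picard-type iterations}
\label{sec:iterations}

Given a weight $\rho\in[0,1)$ and a control $\beta^{(0)}\in\sA$, the scheme of~\cite{HLSY} is
$$
v^{(n)}:=v^{\beta^{(n-1)}},\qquad\alpha^{(n)}:=\alpha^*(\beta^{(n-1)}),\qquad\beta^{(n)}:=\rho\beta^{(n-1)}+(1-\rho)\alpha^{(n)},\qquad n\ge1 .
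$$
This is the \emph{Picard algorithm} if $\rho=0$, and the \emph{weighted Picard algorithm} otherwise.

\begin{Thm}\label{thm:convergence}
Under Assumption~\ref{asm:cost}, the equation \eqref{eq:NLL} has a unique solution $v$, and $\alpha:=\hat\alpha[v]$ is the unique MPE. For every $\rho\in[0,1)$ and every $\beta^{(0)}\in\sA$,
$$
v^{(n)}\to v,\qquad\alpha^{(n)}\to\alpha,\qquad\beta^{(n)}\to\alpha,\qquad\text{uniformly on }[0,T]\times\sX .
$$
\end{Thm}

The proof also yields a rate, which we express through the constants
$$
K:=\sqrt d\,\Lambda Nc_v,\qquad L:=c_0K=2d\Lambda^2Nc_v/\gamma .
$$

\begin{Prop}\label{prop:rate}
In the setting of Theorem~\ref{thm:convergence}, for all $\theta>L$ and $n\ge1$,
\begin{equation}\label{eq:rate}
\max\big\{c_0\|v^{(n)}-v\|,\ \|\alpha^{(n)}-\alpha\|,\ \|\beta^{(n)}-\alpha\|\big\}\le e^{\theta T}\Big(\rho+(1-\rho)\frac L\theta\Big)^n\|\beta^{(0)}-\alpha\| .
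\end{equation}
In particular, the three errors are $O(r^n)$ for every $r>\rho$. In the other direction, $\|\beta^{(n)}-\alpha\|\ge\rho^n|\beta^{(0)}(T)-\alpha(T)|_\infty$.
\end{Prop}

The choice $r=\sqrt\rho$ for $\rho>0$, and an arbitrary $r>0$ for $\rho=0$, gives \cite[Proposition~3.3]{HLSY}. The Euclidean norm on $\sX$ used there is equivalent to $|\cdot|_\infty$.

\section{Convergence proof}
\label{sec:proofs}

The argument rests on one lemma, proved in Subsection~\ref{ss:estimates}. The theorem follows in Subsection~\ref{ss:picard} and the rate in Subsection~\ref{ss:rate}.

\subsection{Estimates}
\label{ss:estimates}

\begin{Lem}\label{lem:key}
For every $\beta\in\sC$, the function $v^\beta$ is the unique solution of \eqref{eq:HJB}, and $\alpha^*(\beta)$ is admissible and optimal. Moreover, for every $\tilde\beta\in\sC$,
\begin{equation}\label{eq:key}
|v^{\tilde\beta}(t)-v^\beta(t)|_\infty\le K\int_t^T|\tilde\beta(s)-\beta(s)|_\infty\,\dd s,\qquad t\in[0,T].
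\end{equation}
\end{Lem}

\begin{proof}
Let $u$ solve \eqref{eq:HJB} on an interval $[t,T]$. For $\alpha\in\sA$, the definition of $H$ gives
$$
R^\alpha(s,\xi):=\ell(\xi,\alpha(s,\xi))+\sL^\alpha_xu(s,\xi)-H(\xi,\Delta u(s,\xi))\ge0,\qquad s\in[t,T],
$$
with equality for $\alpha=\hat\alpha[u]$. This last control, held constant on $[0,t]$, is admissible by Lemma~\ref{lem:lip}, since $u$ is Lipschitz in time. Apply \eqref{eq:dynkin} to $u$ when the other players use $\tilde\beta$, substitute $\partial_su$ from \eqref{eq:HJB}, and add the expected running cost. This gives
\begin{equation}\label{eq:identity}
J(t,\xi,\alpha;\tilde\beta)-u(t,\xi)=\E^{\alpha\otimes\tilde\beta}_{t,\xi}\int_t^T\Big(R^\alpha+\big(\sL^{\tilde\beta}_\mu-\sL^\beta_\mu\big)u\Big)(s,\Xi_s)\,\dd s .
\end{equation}
Now take the infimum over $\alpha\in\sA$. Using $R^\alpha\ge0$ for the lower bound and $\alpha=\hat\alpha[u]$ for the upper bound, we find
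\begin{equation}\label{eq:residual}
|v^{\tilde\beta}(t)-u(t)|_\infty\le\int_t^T\big|\big(\sL^{\tilde\beta}_\mu-\sL^\beta_\mu\big)u(s)\big|_\infty\,\dd s .
\end{equation}

First let $\tilde\beta=\beta$. By \eqref{eq:residual}, a solution of \eqref{eq:HJB} equals $v^\beta$ for as long as it exists, so by \eqref{eq:bound} it cannot blow up. The function $H(\xi,\cdot)$ is finite and concave, hence locally Lipschitz, and $\sL^\beta_\mu$ is linear with continuous coefficients. The Picard-Lindel\"of theorem thus provides a solution near $T$, which extends to $[0,T]$. Hence $v^\beta$ is the unique solution, and the admissible control $\hat\alpha[v^\beta]$ is optimal by \eqref{eq:identity}.

Next let $\tilde\beta$ be arbitrary and take $u=v^\beta$. The value of $(\sL^{\tilde\beta}_\mu-\sL^\beta_\mu)u$ at $(s,x,\mu)$ is
\begin{equation}\label{eq:difference}
\sum_{z:\,n^\mu_z>0}n^\mu_z\sum_{y\ne z}\lambda^1_y(z,\mu+e_{x,z})\,(\tilde\beta_y-\beta_y)(s,z,\mu+e_{x,z})\,\big[v^\beta(s,x,\mu+e_{y,z})-v^\beta(s,x,\mu)\big].
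\end{equation}
By \eqref{eq:bound}, the bracket lies in $[-c_v,c_v]$, so each inner sum has modulus at most $\sqrt d\,\Lambda c_v|\tilde\beta(s)-\beta(s)|_\infty$. Since $\sum_zn^\mu_z=N$, the estimate \eqref{eq:key} follows from \eqref{eq:residual}.
\end{proof}

\subsection{Picard and weighted Picard algorithms}
\label{ss:picard}

\begin{proof}[Proof of Theorem~\ref{thm:convergence}]
Fix $\theta>L$. Since $\int_t^Te^{\theta(T-s)}\,\dd s\le e^{\theta(T-t)}/\theta$, Lemmas~\ref{lem:lip} and~\ref{lem:key} give
\begin{equation}\label{eq:contraction}
\|\alpha^*(\tilde\beta)-\alpha^*(\beta)\|_\theta\le c_0\|v^{\tilde\beta}-v^\beta\|_\theta\le\frac L\theta\,\|\tilde\beta-\beta\|_\theta,\qquad\beta,\tilde\beta\in\sC .
\end{equation}
Thus $\alpha^*$ is a contraction of the complete metric space $\sC$, with values in $\sA$. By Banach's theorem it has exactly one fixed point $\alpha$, which is the unique MPE.

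By Lemma~\ref{lem:key}, a function $v$ solves \eqref{eq:NLL} if and only if $v=v^\beta$ for some $\beta\in\sC$ with $\beta=\hat\alpha[v^\beta]$. The last condition means that $\beta=\alpha$. So $v:=v^\alpha$ is the unique solution, and $\alpha=\hat\alpha[v]$.

Finally, set $q:=\rho+(1-\rho)L/\theta$, so that $L/\theta\le q<1$. By \eqref{eq:contraction},
$$
\|\beta^{(n)}-\alpha\|_\theta\le\rho\|\beta^{(n-1)}-\alpha\|_\theta+(1-\rho)\|\alpha^*(\beta^{(n-1)})-\alpha^*(\alpha)\|_\theta\le q\,\|\beta^{(n-1)}-\alpha\|_\theta .
$$
Iterating, and using \eqref{eq:contraction} once more, we obtain
\begin{equation}\label{eq:final}
\|\beta^{(n)}-\alpha\|_\theta\le q^n\|\beta^{(0)}-\alpha\|_\theta,\qquad
\|\alpha^{(n)}-\alpha\|_\theta\le c_0\|v^{(n)}-v\|_\theta\le q^n\|\beta^{(0)}-\alpha\|_\theta .
\end{equation}
By \eqref{eq:equiv}, the three sequences converge uniformly.
\end{proof}

\subsection{Convergence rates}
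\label{ss:rate}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
The estimate \eqref{eq:rate} is \eqref{eq:final} combined with \eqref{eq:equiv}, and $q\to\rho$ as $\theta\to\infty$. For the lower bound, note that every best response equals $\hat\alpha[g]$ at time $T$. Therefore $\beta^{(n)}(T)-\alpha(T)=\rho^n(\beta^{(0)}(T)-\alpha(T))$.
\end{proof}

\begin{Rmk}
{\rm The dependence on the number of players can be read from \eqref{eq:rate}. For $\theta=2L$, the factor in front of $\|\beta^{(0)}-\alpha\|$ is at most $\exp(2LT-(1-\rho)n/2)$. It is therefore at most $\varepsilon\in(0,1)$ once
$$
n\ge\frac{4LT+2\log(1/\varepsilon)}{1-\rho}.
$$
For fixed $d,T,\Lambda,\gamma$ and $c_v$, this threshold grows linearly in $N$.

Moreover, \eqref{eq:difference} involves only one of the two value functions, and \eqref{eq:final} uses \eqref{eq:contraction} only with $\beta=\alpha$. Hence \eqref{eq:rate} remains true if, in the definition of $L$, the factor $Nc_v$ is replaced by any upper bound for the quantities $N|v(t,x,\mu+e_{y,z})-v(t,x,\mu)|$. If the equilibrium value is Lipschitz in $\mu$ uniformly in $N$, the threshold is thus independent of $N$.}
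\end{Rmk}

\section{Error analysis}
\label{sec:errors}

The contraction estimate also covers inexact best responses. As in \cite[Section~5]{HLSY}, start from $\hat\beta^{(0)}=\beta^{(0)}$ and set
$$
\hat v^{(n)}:=v^{\hat\beta^{(n-1)}},\qquad\hat\beta^{(n)}:=\rho\hat\beta^{(n-1)}+(1-\rho)\big(\alpha^*(\hat\beta^{(n-1)})+\varepsilon^{(n)}\big),\qquad n\ge1 .
$$

\begin{Prop}\label{prop:error}
Let $\rho\in[0,1)$. Suppose that $\alpha^*(\hat\beta^{(n-1)})+\varepsilon^{(n)}\in\sC$ and $\|\varepsilon^{(n)}\|\le\varepsilon_*$ for all $n\ge1$. Then
$$
\|\hat\beta^{(n)}-\beta^{(n)}\|\le2e^{2LT}\varepsilon_*,\qquad c_0\|\hat v^{(n)}-v^{(n)}\|\le e^{2LT}\varepsilon_*,\qquad n\ge1 .
$$
\end{Prop}

\begin{proof}
Take $\theta=2L$ and let $\delta_n:=\|\hat\beta^{(n)}-\beta^{(n)}\|_\theta$. Then $\delta_0=0$, and \eqref{eq:contraction} gives
$$
\delta_n\le\frac{1+\rho}2\,\delta_{n-1}+(1-\rho)\varepsilon_* .
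$$
By induction $\delta_n\le2\varepsilon_*$, and hence $c_0\|\hat v^{(n)}-v^{(n)}\|_\theta\le\delta_{n-1}/2\le\varepsilon_*$. We conclude by \eqref{eq:equiv}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AAL}
A.~Andersson, K.~Andersson, and P.~Ljung.
Convergence of fictitious play for fully coupled FBSDEs in finite-player stochastic differential games.
arXiv:2607.08861, 2026.

\bibitem{Bi}
A.~Bielecki.
Une remarque sur la m\'ethode de Banach-Cacciopoli-Tikhonov dans la th\'eorie des \'equations diff\'erentielles ordinaires.
\emph{Bull. Acad. Polon. Sci. Cl. III}, 4:261--264, 1956.

\bibitem{brown}
G.~W. Brown.
Iterative solution of games by fictitious play.
In \emph{Activity Analysis of Production and Allocation}, pages 374--376. Wiley, 1951.

\bibitem{FS}
W.~H. Fleming and H.~M. Soner.
\emph{Controlled Markov Processes and Viscosity Solutions}.
Springer, second edition, 2006.

\bibitem{GMS}
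D.~A. Gomes, J.~Mohr, and R.~R. Souza.
Continuous time finite state mean field games.
\emph{Applied Mathematics and Optimization}, 68:99--143, 2013.

\bibitem{HHL}
J.~Han, R.~Hu, and J.~Long.
Convergence of deep fictitious play for stochastic differential games.
arXiv:2008.05519, 2020.

\bibitem{HLSY}
F.~H\"ofer, M.~Lauri\`ere, H.~M. Soner, and Q.~Yan.
Iterative schemes for Markov perfect equilibria.
arXiv:2507.20898, 2025.

\bibitem{HSY}
F.~H\"ofer, H.~M. Soner, and A.~Y{\i}lmaz.
Markov perfect equilibria in discrete finite-player and mean-field games.
arXiv:2507.04540, 2025.

\bibitem{KL}
S.~Kakade and J.~Langford.
Approximately optimal approximate reinforcement learning.
In \emph{Proceedings of the 19th International Conference on Machine Learning}, pages 267--274, 2002.

\bibitem{KS}
M.~Kearns and S.~Singh.
Near-optimal reinforcement learning in polynomial time.
\emph{Machine Learning}, 49:209--232, 2002.

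\bibitem{LRS}
E.~Lelarasmee, A.~E. Ruehli, and A.~L. Sangiovanni-Vincentelli.
The waveform relaxation method for time-domain analysis of large scale integrated circuits.
\emph{IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems}, 1:131--145, 1982.

\end{thebibliography}
\end{document}
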